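# The Stage Complexity of Uncoupled Stackelberg Learning with Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader that does not know its follower's payoffs can learn by holding a trial strategy fixed until the follower has adapted. Loftin et al. showed that this works when commitments are longer than the follower's relaxation time $\kappa$. We determine how much of this waiting can be avoided. Against a follower that runs gradient ascent on a strongly concave payoff with Lipschitz Hessian, a leader with $d$ strategy variables needs
$$\tilde\Theta\big(\varepsilon^{-2}(d\sqrt\kappa+\kappa\sqrt d)\big)$$
stages to reach an $\varepsilon$-stationary strategy, provided $d$ is large. The lower bound covers every randomized leader, including those that make no commitments and observe the follower's whole strategy exactly. A deterministic leader attains it up to one logarithm. If the follower's gradients have inverse-polynomial errors, the complexity rises to $\tilde\Theta(\varepsilon^{-2}d\kappa)$, and waiting becomes optimal.

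## 1 Introduction

Independently designed agents often have to learn about one another from behavior alone. In hierarchical play, the leader wants to know where the follower will end up if a given strategy is maintained. What it observes is the path of a learner that is still adapting, and that cannot be paused, copied or reset.

Loftin, Çelikok, van Hoof, Kaski and Oliehoek [9] handle this with commitments. Their Hi-C update perturbs the leader's strategy, waits until the follower has nearly reached its best response, and uses the resulting payoff to estimate a gradient. If the follower has relaxation time $\kappa$, their $n$th commitment lasts on the order of $\kappa\ln n$ stages. Their guarantee is asymptotic. Combining such commitments with exact finite differences finds an $\varepsilon$-stationary strategy in $\tilde O(d\kappa/\varepsilon^2)$ stages.

It is not clear that the factors $d$ and $\kappa$ should multiply. A leader could extrapolate the follower's path, overlap its experiments, or overshoot to hurry the follower along. The strongest lower bound we know of that applies to all such leaders is $\Omega(d/\varepsilon^2)$. It comes from zeroth-order optimization [15] and charges nothing for waiting.

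Our main contribution is a lower bound that accounts for all of these possibilities, together with an algorithm that matches it. Let $\eta\ge0$ be a small bound on the errors in the follower's gradients. In high dimension, and up to logarithmic factors, the optimal number of stages is
$$\frac{d\kappa}{\varepsilon^2}\cdot\frac1{\min\{\sqrt\kappa,\ \sqrt d,\ \ln(1/\eta)\}}.\tag{1}$$
The precise statements are Theorems 3.2 and 4.6.

The three limits on the speed-up have different causes. The first is the limit of polynomial extrapolation. The third arises because extrapolation amplifies errors exponentially. The second holds even though the game contains no noise. After $T$ stages, a nonlinear follower has only settled to precision $e^{-T/\kappa}$, and its remaining motion can act as an error of that size. Solving $T\approx d\kappa/(T/\kappa)$ gives $T\approx\kappa\sqrt d$ stages per gradient.

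## 2 Background

The leader chooses $x\in\mathbb R^d$, and the follower chooses $y$ in a Euclidean space of any finite dimension. Their payoffs $f_1,f_2$ are twice continuously differentiable. Norms are Euclidean or operator norms. A map is $M$-smooth if its derivative is $M$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Hierarchical Play against a Gradient Follower

Fix $\kappa\ge4$, $M\ge1$, $\eta\in[0,1]$ and $\varepsilon\in(0,1]$.

**Assumption 2.1.** The follower updates by
$$y_{t+1}=y_t+\nabla_yf_2(x_t,y_t)+\Delta_t,\qquad\|\Delta_t\|\le\eta .$$
Everywhere, $\kappa^{-1}I\preceq-\nabla_{yy}f_2\preceq I$, and $\nabla_{yy}f_2$ is $M$-Lipschitz in $y$.

We have absorbed the step size into $f_2$, so $\kappa=1/(\beta\mu)$ in the notation of [9]. The main case is $\eta=0$, for which $\ln(1/\eta)=\infty$. This is the follower of [9, Section 3.2], with a Lipschitz Hessian added. The added condition makes the lower bound stronger, and the upper bound depends on its constant only logarithmically.

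Let $r(x)$ be the follower's best response, and let $g(x)=f_1(x,r(x))$. Assumption 2.1 gives
$$\|y_{t+1}-r(x_t)\|\le(1-1/\kappa)\|y_t-r(x_t)\|+\eta.\tag{2}$$

**Assumption 2.2.** The maps $f_1$ and $r$ are $M$-Lipschitz and $M$-smooth, and $\|y_0-r(0)\|\le M$. The objective $g$ is $1$-smooth, and $\sup g-g(0)\le1$.

The constants in the second sentence only fix the units of $x$ and $f_1$.

**Definition 2.3.** An *uncoupled leader* is a measurable rule that chooses $x_t$ from $y_0,\dots,y_t$ and a random seed. It knows $f_1$ and the parameters above, but not $f_2$ or the errors $\Delta_t$. A strategy $x$ is *$\varepsilon$-stationary* if $\|\nabla g(x)\|\le\varepsilon$.

The convergence theorem for Hi-C concerns the stationary points of $g$. They include all differential Stackelberg solutions [6], so our lower bound also applies to coming within distance $\varepsilon$ of such a solution.

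### 2.2 Polynomial Inequalities

We use three classical facts. See [13] for the first two and [12] for the third.

**(F1) Chebyshev.** Let $0<\mu<1$ and $\varrho=(1+\sqrt\mu)/(1-\sqrt\mu)$. The Chebyshev polynomial $\mathsf T_m$ satisfies $\mathsf T_m(\frac{1+\mu}{1-\mu})\ge\varrho^m/2$. Every real polynomial $P$ of degree at most $m$ satisfies $|P(1)|\le\varrho^m\max_{[0,1-\mu]}|P|$. Also $\varrho\ge e^{2\sqrt\mu}$, and $\varrho\le e^{3\sqrt\mu}$ when $\mu\le1/4$.

**(F2) Markov.** On an interval of length $l$, such a polynomial satisfies $\max|P'|\le(2m^2/l)\max|P|$.

**(F3) Two-constants theorem.** Suppose a polynomial satisfies $\ln|P|\le a_1$ on the segment $[-i,i]$, and $\ln|P|\le a_2$ on the right unit semicircle. For $0<\zeta<1$,
$$\ln|P(\zeta)|\le(1-\varpi)a_1+\varpi a_2,\qquad \varpi=\tfrac4\pi\arctan\zeta .$$

## 3 Uncoupled Learning with Extrapolation

We first show that most commitments can be much shorter than $\kappa$. One long commitment brings the follower so close to its best response that its dynamics are almost linear. The leader then makes $d+1$ short commitments and extrapolates each of them, using the Chebyshev method [7, 14].

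Put $\Lambda=10d\kappa M/\varepsilon$ and $\ell=\ln\Lambda$, and suppose $\eta\le\Lambda^{-40}$. Define
$$\Gamma=\min\Big\{\sqrt\kappa,\sqrt d,\frac{\ln(1/\eta)}{40\ell}\Big\},\quad s=\Big\lceil\frac{\kappa}{\Gamma^2}\Big\rceil,\quad m=\lceil4\ell\Gamma\rceil,\quad\delta=10^{-m}\Lambda^{-6}.$$
Then $\Gamma\ge1$ and $\eta\le\delta^2$. With $\mu=1/(2\Gamma^2)$, let
$$P(\lambda)=\sum_{j=0}^mP_j\lambda^j=\mathsf T_m\Big(\frac{2\lambda}{1-\mu}-1\Big)\Big/\mathsf T_m\Big(\frac{1+\mu}{1-\mu}\Big).$$

**Algorithm 1.** Start at $x=0$ and repeat the following round.

1. Play $x$ for $\lceil\kappa\ln(4M/\delta)\rceil$ stages.
2. Let $x^0=x$, and let $x^i=x+\delta e_i$ for $1\le i\le d$. Play each $x^i$ in turn for $ms$ stages. If its commitment starts at stage $t$, record $\hat y^i=\sum_jP_j\,y_{t+js}$.
3. Form $\hat g\in\mathbb R^d$ with entries $[f_1(x^i,\hat y^i)-f_1(x^0,\hat y^0)]/\delta$.
4. If $\|\hat g\|\le3\varepsilon/4$, return $x$. Otherwise replace $x$ by $x+\frac\varepsilon2\hat g/\|\hat g\|$.

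### 3.1 Convergence Analysis

**Lemma 3.1.** If the commitment to $x^i$ starts with the follower within distance $D\ge\kappa\eta$ of $r(x^i)$, then
$$\|\hat y^i-r(x^i)\|\le2\Lambda^{-4}D+10^m\kappa(MD^2+\eta).$$
The second term can be dropped if $\eta=0$ and $f_2$ is quadratic in $y$.

*Proof.* Count stages from the start of the commitment. Write $r=r(x^i)$ and $A=I+\nabla_{yy}f_2(x^i,r)$. By (2), $\|y_t-r\|\le D$ throughout. Thus $y_{t+1}-r$ differs from $A(y_t-r)$ by at most $MD^2+\eta$. Summing a geometric series, $y_t-r$ differs from $A^t(y_0-r)$ by at most $\kappa(MD^2+\eta)$. In the exact quadratic case the difference is zero.

The spectrum of $A^s$ lies in $[0,1-\mu]$. On that interval, (F1) gives $|P|\le2e^{-m/\Gamma}\le2\Lambda^{-4}$. The roots of $P$ are positive, so $\sum_j|P_j|=|P(-1)|\le\mathsf T_m(5)\le10^m$. Since $\sum_jP_j=1$, the claim follows. ∎

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, with $\eta\le\Lambda^{-40}$, Algorithm 1 returns an $\varepsilon$-stationary strategy within
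$$\frac{C\ell}{\varepsilon^2}\Big(d\sqrt\kappa+\kappa\sqrt d+\frac{\ell\,d\kappa}{\ln(1/\eta)}\Big)$$
stages.

*Proof.* Suppose a round starts with the follower within $2M$ of $r(x)$, as the first round does. By (2), step 1 reduces this distance to at most $\delta$. Each switch in step 2 moves the best response by at most $2M\delta$. Hence Lemma 3.1 applies with $D=3dM\delta$, and the next round again starts within $2M$. The lemma gives
$$\frac{\|\hat y^i-r(x^i)\|}\delta\le\frac{6dM}{\Lambda^4}+\frac{10\kappa d^2M^3}{\Lambda^6}\le\frac{\varepsilon}{16M\sqrt d}.\tag{3}$$
Each entry of $\hat g$ therefore has error at most $\delta/2+\varepsilon/(8\sqrt d)$, so $\|\hat g-\nabla g(x)\|\le\varepsilon/4$.

A returned strategy is thus $\varepsilon$-stationary. Every other round raises $g$ by at least $\varepsilon^2/4-\varepsilon^2/8$, so there are at most $9/\varepsilon^2$ rounds. A round lasts $O(\ell\kappa\Gamma+\ell d\kappa/\Gamma)$ stages. This is $O(\ell d\kappa/\Gamma)$ because $\Gamma^2\le d$. ∎

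## 4 A Lower Bound for All Uncoupled Leaders

Throughout this section we assume, for suitable absolute constants, that
$$\varepsilon\le c,\qquad d\ge C\varepsilon^{-2}\ln^2(d\kappa),\qquad M\ge(d\kappa)^C.\tag{4}$$
Put $n=\lfloor d/2\rfloor$. We first hide one direction in $\mathbb R^n$ for $T$ stages. We then chain $N\asymp\varepsilon^{-2}$ such directions and realize the chain as a game.

### 4.1 Probing a Slow Follower

Fix $\theta\in(0,1/4)$, and let $J=2T^2$. Let $\lambda_0,\dots,\lambda_J$ be equally spaced points of $[0,1-1/\kappa]$, including both endpoints. Draw independent Gaussian vectors
$$u\sim\mathcal N(0,I_n),\qquad b^1,\dots,b^J\sim\mathcal N\big(0,(8/\theta)^2I_n\big),\qquad\xi\sim\mathcal N(0,I),$$
and set $b^0=u-\sum_{i\ge1}b^i$.

In the *probing experiment*, inputs $a_0,\dots,a_{T-1}$ in the unit ball of $\mathbb R^n$ drive the *modes*
$$z^i_0=0,\qquad z^i_{t+1}=\lambda_iz^i_t+(1-\lambda_i)a_t .$$
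After input $a_t$, the prober observes
$$o_{t+1}=\sum_{i=0}^J\langle b^i,z^i_{t+1}\rangle+\langle\xi,\nu_{t+1}\rangle.$$
Both $a_t$ and the *mask vector* $\nu_{t+1}$ are functions of the earlier observations and an independent seed. Under a constant input $a$, the sum over modes would converge to $\langle u,a\rangle$. The prober's goal is to learn $u$.

Let $X$ have rows $a_0,\dots,a_{T-1}$, and let $\mathbf N$ have rows $\nu_1,\dots,\nu_T$. Let $Z$ be the $T\times T$ lower shift matrix, and define
$$Y(\lambda)=(1-\lambda)(I-\lambda Z)^{-1}X .$$
This is a matrix polynomial of degree at most $T$. The vector of observations is
$$o=Y(\lambda_0)u+\sum_{i\ge1}\big(Y(\lambda_i)-Y(\lambda_0)\big)b^i+\mathbf N\xi.\tag{5}$$
We say the mask has *level* $L\ge1$ if, for every complex $|\lambda|\le1$, we can write $Y(\lambda)=\mathbf N\,\Xi$ with $\|\Xi\|\le e^L-1$.

The next lemma bounds the number of directions that any input sequence can teach. Its proof uses a determinant to turn a question about many overlapping experiments into a question about one scalar polynomial.

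**Lemma 4.1.** Fix $X$ and $\mathbf N$. Let $\Sigma$ be the covariance of $u$ given $o$, and let $K$ be the number of its eigenvalues that are at most $1-\theta$. Then
$$K\le\frac{12\,T}{\theta\sqrt\kappa}.$$
If the mask has level $L$, then also
$$K\le\frac{576\,TL}{\theta^2\kappa}.$$

*Proof.* Assume $K\ge1$. Let the columns of $V\in\mathbb R^{n\times K}$ be orthonormal eigenvectors for these eigenvalues. Write $\mathbb E[V^\top u\mid o]=W^\top o$. The error $V^\top u-W^\top o$ has covariance $V^\top\Sigma V\preceq(1-\theta)I$. The summands in (5) are independent, so
$$\|V^\top-W^\top Y(\lambda_0)\|\le1-\tfrac\theta2,\quad\|W^\top(Y(\lambda_i)-Y(\lambda_0))\|\le\tfrac\theta8,\quad\|W^\top\mathbf N\|\le1 .$$
By (F2), the maximum of a degree-$T$ polynomial on $[0,1-1/\kappa]$ is at most twice its maximum on the grid. Testing against unit vectors, the middle bound therefore holds on the whole interval with $\theta/4$ in place of $\theta/8$. Hence
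$$E(\lambda)=I_K-W^\top Y(\lambda)V$$
has norm at most $1-\theta/4$ on that interval.

Let $P=\det E$. Sylvester's determinant identity and $\det(I-\lambda Z)=1$ give
$$P(\lambda)=\det\big(I_T-\lambda Z-(1-\lambda)XVW^\top\big).$$
So $P$ has degree at most $T$, whatever the value of $K$. Moreover $P(1)=1$, and $|P|\le e^{-\theta K/4}$ on $[0,1-1/\kappa]$. By (F1), $\theta K/4\le3T/\sqrt\kappa$. This is the first claim.

Now suppose the mask has level $L$. Then $\|E\|\le e^L$ on the unit disc. By the maximum principle, applied to $P(\lambda)/\lambda^T$ outside the disc,
$$|P(\lambda)|\le e^{KL}\max\{1,|\lambda|\}^T\qquad(\lambda\in\mathbb C).$$
Put $\zeta_0=\theta/(24L)$ and $R_0=1/(\kappa\zeta_0^2)$. If $R_0>1/2$, then $\sqrt\kappa<34L/\theta$, and the second claim follows from the first.

Otherwise apply (F3) to $P(1-1/\kappa+R_0\zeta^2)$. Its log-modulus is at most $-\theta K/4$ on $[-i,i]$ and at most $KL+TR_0$ on the semicircle. At $\zeta_0$ the log-modulus is zero. Since $\varpi\le\frac32\zeta_0\le\frac12$,
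$$\frac{\theta K}8\le\frac32\zeta_0(KL+TR_0)=\frac{\theta K}{16}+\frac{36\,TL}{\theta\kappa}.$$
Rearranging proves the second claim. ∎

**Proposition 4.2.** Let $c_\theta=\theta^3/576$. Suppose that $T\le c_\theta n\sqrt\kappa$, or that the mask has level $L$ on every run and $TL\le c_\theta n\kappa$. Fix $t\le T$, and let $e$ be a vector of norm at most one determined by the seed and $o_1,\dots,o_t$. Then
$$\Pr\big[\langle u,e\rangle>4\sqrt{\theta n}\,\big]\le2e^{-\theta^2n}.$$

*Proof.* Fix the seed. Each observation is a linear functional of the Gaussian vectors, and that functional is determined by the past. By induction, the posterior is Gaussian, with the covariance it would have if the realized functionals had been fixed in advance. Further observations only decrease this covariance. Lemma 4.1 gives $K\le\theta n$ at time $T$. So the posterior covariance of $u$ at time $t$ has trace at least $(1-2\theta)n$.

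Let $\hat u$ be the posterior mean at time $t$. Conditional Jensen gives
$$\mathbb E\,e^{\theta\|\hat u\|^2+\theta(1-2\theta)n}\le\mathbb E\,e^{\theta\|u\|^2}=(1-2\theta)^{-n/2}\le e^{(\theta+2\theta^2)n}.$$
Therefore $\Pr[\|\hat u\|^2>5\theta n]\le e^{-\theta^2n}$. Given the observations, $\langle u-\hat u,e\rangle$ is a centered Gaussian of variance at most one. It exceeds $\frac32\sqrt{\theta n}$ with probability at most $e^{-\theta n}$. Finally, $\sqrt5+\frac32<4$. ∎

### 4.2 A Clock the Leader Cannot Stop

We now build a mask from exact gradient steps on a fixed function. The leader will control an input $\gamma_t\in[0,1]$, and it must not be able to freeze or replay the mask. We use a variable $h$ that remembers the input, a dial $\varphi$ that advances while this memory lasts, and an output $\nu$ that is pushed in a new direction at each reading of the dial.

Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Then $\psi=\sin^2\vartheta$ is a smooth step from $0$ to $1$.

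**Lemma 4.3.** There is a smooth cost $\mathcal C(\gamma;h,\varphi,\nu)$, with $\gamma\in[0,1]$ and $\dim\nu=4T+9$, that has the following properties.

(a) Its Hessian in the state $(h,\varphi,\nu)$ lies between $\kappa^{-1}I$ and $I$, and is $1$-Lipschitz in the state.

(b) Its minimizer has $\nu=0$, is $C$-Lipschitz and $C$-smooth in $\gamma$, and is zero when $\gamma=0$.

(c) Run unit-step gradient descent from zero with any inputs $\gamma_0,\dots,\gamma_{T-1}$ such that $\gamma_t=1$ whenever $a_t\ne0$. Then $\nu_1,\dots,\nu_T$ is a mask of level $C(T/\kappa+\ln(\kappa T))$.

*Proof.* **Construction.** Let $\alpha=2/\kappa$ and $\omega=c_1(1-\alpha)^T/(\kappa T)$, for a sufficiently small absolute constant $c_1$. In particular,
$$\alpha(1-\alpha)^{T+2}\ge4\omega,\qquad\kappa T\omega\le c_1.\tag{6}$$
Take a smooth bump $\beta_0$ supported on $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $\beta(\tau)=(\beta_0(4\tau-j))_{j=-4}^{4T+4}$. Then $\|\beta(\tau)\|\ge1$ on $[-1,T+1]$, and $\beta(\tau)\perp\beta(\tau')$ whenever $|\tau-\tau'|\ge\frac12$.

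For $\varphi<\omega^{10}$, define the reading $\tau(\varphi)$ by $(1-\alpha)^{\tau(\varphi)}=1-\varphi/\omega^{10}$. With $S=h+\gamma$, set
$$A(S)=\omega^{10}\psi(S/\omega^3),\qquad B(S,\varphi)=\omega^{50}\psi(S/\omega^2)\,\beta(\tau(\varphi)),$$
and let $B=0$ for $\varphi\ge\omega^{10}$. On the support of $B$ we have $\tau\le T+2$, so (6) gives $\alpha(\omega^{10}-\varphi)\ge\omega^{11}$. Hence $|\tau^{(j)}|\le2\omega^{-11j}$ there for $1\le j\le3$. For $0\le j\le3$, the derivatives of order $j$ of $A$ and $B$ are therefore $O(\omega^{10-3j})$ and $O(\omega^{50-11j})$.

With the cutoff $\chi=1-\psi(\varphi^2+\|\nu\|^2)$, define
$$\mathcal C=\tfrac\alpha2(h-\gamma)^2+\tfrac\alpha2\varphi^2+\tfrac14\|\nu\|^2+\chi\cdot\Big[\tfrac\alpha2A^2-\alpha\varphi A+\tfrac14\|B\|^2-\tfrac12\langle\nu,B\rangle\Big].$$

**Parts (a) and (b).** The derivatives of the last term, up to order three, are at most $C\omega\le1/\kappa$. This proves (a). Where $\chi=1$,
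$$\mathcal C=\tfrac\alpha2(h-\gamma)^2+\tfrac\alpha2(\varphi-A)^2+\tfrac14\|\nu-B\|^2 .$$
Also $B(S,A(S))=0$ for all $S$, because $S>\omega^2$ implies $A(S)=\omega^{10}$. So $(\gamma,A(2\gamma),0)$ is a critical point, and hence the unique minimizer. This proves (b).

**Part (c).** Write $S_t,A_t,B_t,\tau_t$ for the values at step $t$. By induction, $|\varphi_t|\le2\omega^{10}$ and $\|\nu_t\|\le C\omega^{50}$ for $t\le T$. So the cutoff is inactive, and
$$\begin{aligned}
&\nu_{t+1}=\tfrac12(\nu_t+B_t),\\
&|\varphi_{t+1}-(1-\alpha)\varphi_t-\alpha A_t|\le\omega^{50},\\
&|h_{t+1}-(1-\alpha)h_t-\alpha\gamma_t|\le\omega^{10}.
\end{aligned}\tag{7}$$
Let $\rho_t=1-\varphi_t/\omega^{10}$. Since $0\le A_t\le\omega^{10}$, the second line gives $(1-\alpha)^T-\omega^{39}\le\rho_t\le1+\omega^{39}$. Hence $\tau_t\in[-1,T+1]$.

By the third line, $h_t$ is within $\omega^9$ of the solution $h^\circ_t\ge0$ of the recursion without error. For $t'>t$ we have $h^\circ_{t'}\ge\alpha(1-\alpha)^T(h^\circ_t+\gamma_t)$. Together with (6), this gives
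$$S_{t'}\ge4\omega S_t-2\omega^9\qquad(t<t'<T).\tag{8}$$

Until $S_t$ first exceeds $\omega^2$, we have $B_t=0$. From that step on, (8) keeps $S\ge2\omega^3$, so $A_t=\omega^{10}$. Then
$$\rho_{t+1}\le(1-\alpha)\rho_t+\omega^{40}\le(1-\alpha)^{1/2}\rho_t ,$$
so the reading advances by at least $\frac12$ per step. It follows that $B_0,\dots,B_{T-1}$ are pairwise orthogonal.

If all $a_t$ vanish there is nothing to prove. Otherwise let $t_0$ be the first step with $a_{t_0}\ne0$. Since $\gamma_{t_0}=1$, (8) gives $S_t\ge2\omega^2$ for all $t\ge t_0$. Thus $\|B_t\|\ge\omega^{50}$ for these $t$.

By (7), the rows of $(2I-Z)\mathbf N$ are $B_0,\dots,B_{T-1}$. The first $t_0$ rows of $(2I-Z)Y(\lambda)$ vanish. By orthogonality, the equation $(2I-Z)\mathbf N\,\Xi=(2I-Z)Y(\lambda)$ has a solution with
$$\|\Xi\|\le3\omega^{-50}\|Y(\lambda)\|\le6T^{3/2}\omega^{-50}\qquad(|\lambda|\le1).$$
The matrix $2I-Z$ is invertible, and $\ln(1/\omega)=O(T/\kappa+\ln(\kappa T))$. This proves (c). ∎

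### 4.3 Chaining the Hidden Directions

Next we build an objective that requires $N$ directions to be learned in order. Like the objective of Xia and Yuan [15], it combines a rotated chain in the style of [3] with a separate workspace. We need the additional property that the current hidden direction enters linearly until it is found, so that it can be carried by the modes of Section 4.1.

Write $x=(p,w)\in\mathbb R^{d-n}\times\mathbb R^n$. Fix a smooth, concave, nondecreasing $\sigma$ with $\sigma(t)=t$ on $[0,1]$ and $\sigma=2$ on $[3,\infty)$. For radii $R_p,R_w$ chosen below, let
$$\bar p=R_p\,\sigma(\|p\|/R_p)\,\frac p{\|p\|},\qquad\bar w=R_w\,\sigma(\|w\|/R_w)\,\frac w{\|w\|}.$$
Each of these maps, with its radius $R$, is the identity on the ball of radius $R$. Outside that ball its values have norm in $[R,2R]$. Its first derivative has norm at most one, and its second derivative is $O(1/R)$. Let $Q$ be the function with $Q(0)=0$ and $\nabla Q=(\bar p,\bar w)$.

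Given orthonormal $v_1,\dots,v_N\in\mathbb R^{d-n}$ and vectors $u_1,\dots,u_N\in\mathbb R^n$, put
$$s_k=\langle v_k,\bar p\rangle,\qquad q_k=\frac{\langle u_k,\bar w\rangle}{\sqrt n},\qquad\pi_k=\big(1-\psi(s_k-1)\big)\prod_{i<k}\psi(s_i-1).$$
The weights $\pi_k$ select the first unfinished link of the chain.

Let $\Phi,\Psi$ be smooth, nonnegative and nondecreasing, with compactly supported derivatives. We require $\Phi'\ge3$ on $[-1,2]$, and $\Psi=0$ on $(-\infty,1]$. Define
$$G=\sum_k\Psi(s_k)+\sum_k\pi_k\,\psi(8q_k)\,\Phi(s_k),\qquad F=G+\sum_k\pi_kq_k-Q .$$

**Lemma 4.4.** There are absolute choices of $R_w$ and $\Psi$, and a choice $R_p=O(\sqrt N)$, such that the following holds whenever $\frac34\le\|u_k\|^2/n\le4$ for all $k$.

(a) $F$ is $C_F$-smooth for an absolute constant $C_F\ge1$, and $\sup F-F(0)\le CN$.

(b) If $\|\nabla F(x)\|\le\frac14$, then $s_k>3$ for every $k$.

*Proof.* **The weights.** Let $\vartheta_i=\vartheta(s_i-1)$, and consider the unit vector $\Omega=\bigotimes_i(\cos\vartheta_i,\sin\vartheta_i)$. Then $\pi_k$ is the squared norm of the part of $\Omega$ whose first cosine factor is in position $k$. These parts occupy disjoint coordinates.

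Let $\Omega_i$ and $\Omega_{ij}$ be obtained by turning the indicated factors through a right angle. Together with $\Omega$, they are orthonormal. Differentiating in $s$ along a unit vector $e$ gives
$$\dot\Omega=\sum_i\vartheta_i'e_i\Omega_i,\qquad\ddot\Omega=\sum_ie_i^2\big(\vartheta_i''\Omega_i-\vartheta_i'^2\Omega\big)+2\sum_{i<j}\vartheta_i'\vartheta_j'e_ie_j\Omega_{ij}.$$
Both have norm $O(1)$. By Cauchy–Schwarz,
$$\sum_k\pi_k\le1,\qquad\sum_k|\dot\pi_k|\le C,\qquad\sum_k|\ddot\pi_k|\le C.\tag{9}$$

**The constants.** Let $H_k=q_k+\psi(8q_k)\Phi(s_k)$. View $F+Q=\sum_k\Psi(s_k)+\sum_k\pi_kH_k$ as a function of $(s,\bar w)$. Its gradient in $\bar w$ is $\sum_k\pi_k\mu_ku_k/\sqrt n$, where
$$\mu_k=1+8\psi'(8q_k)\Phi(s_k)\in[1,C_0].$$
This gradient has norm at most $2C_0$. Set $R_w=2C_0+1$.

Now each $H_k$ and its first two derivatives are $O(1)$. By (9), $|\sum_kH_k\,\partial_{s_i}\pi_k|\le C_1$, where $C_1$ does not depend on $\Psi$. Choose $\Psi$ with $\Psi'\ge C_1+4$ on $[2,3]$. Each partial derivative of $F+Q$ in $s$ is then bounded by an absolute constant $C_2$. Set $R_p=C_2\sqrt N+1$.

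**Part (a).** By (9), the Hessian of $F+Q$ in $(s,\bar w)$ is $O(1)$. Its gradients in $s$ and $\bar w$ have norms at most $R_p$ and $R_w$. The chain rule then gives $\|\nabla^2F\|=O(1)$. Also $F\le CN$ and $F(0)=0$.

**Part (b).** If $\|p\|\ge R_p$ or $\|w\|\ge R_w$, the corresponding part of $\nabla F$ has norm at least one. So $\bar p=p$ and $\bar w=w$ near $x$. The derivative of $F$ along $v_i$ is then
$$-s_i+\Psi'(s_i)+\sum_kH_k\,\partial_{s_i}\pi_k+\pi_i\,\psi(8q_i)\,\Phi'(s_i).\tag{10}$$
This is at least one when $s_i\in[2,3]$. Hence no $s_i$ lies in $[2,3]$, and the weights are locally constant.

Suppose some $s_k<2$, and take the first such $k$. Then $\pi_k=1$ and the other weights vanish, so $\nabla_wF=-w+\mu_ku_k/\sqrt n$. Taking the inner product with $u_k/\sqrt n$ gives $q_k\ge\frac34-\frac12=\frac14$. Thus $\psi(8q_k)=1$, and (10) with $i=k$ is at least $-s_k+\Phi'(s_k)\ge1$. This is a contradiction. ∎

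### 4.4 The Hard Game

Fix $\theta=(64R_w)^{-2}$ and $N=\lfloor c/\varepsilon^2\rfloor$. Of the following three variants, use the one with the largest $T$.

| Variant | Phase length $T$ | Mask |
|---|---|---|
| Quadratic | $\lfloor cn\sqrt\kappa\rfloor$ | none |
| Clock | $\lfloor c\kappa\sqrt n\rfloor$ | Lemma 4.3 |
| Inexact (if $\eta>0$) | $\lfloor cn\kappa/\ln(d\kappa/\eta)\rfloor$ | $\mathbf N=\eta I$ |

For small $c$, each variant satisfies the hypothesis of Proposition 4.2. The clock has level $O(\sqrt n)$, because $\ln(d\kappa)\le\sqrt n$ by (4). The mask $\eta I$ has level $O(\ln(d\kappa/\eta))$. We call the stages $(k-1)T\le t<kT$ *phase $k$*.

**The follower.** In internal coordinates $z$, the follower minimizes a sum $\mathcal L(x,z)$ of costs in separate variables. A scalar $z^G$ has cost $\frac12(z^G-G(x))^2$. A dummy scalar $z^*$ has cost $\frac12(z^*)^2$. For each $k\le N$ there is a *block* containing modes $z^{k,0},\dots,z^{k,J}\in\mathbb R^n$, with costs
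$$\tfrac12(1-\lambda_i)\,\|z^{k,i}-a^k(x)\|^2,\qquad a^k=\pi_k\bar w/\sqrt n .$$
By (4), $\|a^k\|\le1$. The masks are added to the blocks as follows.

- In the clock variant, block $k$ contains a copy of $\mathcal C$ with input $\gamma^k=\psi(s_{k-1})$, where $\gamma^1=1$. Note that $a^k\ne0$ implies $\gamma^k=1$.
- In the inexact variant, block $k$ contains $\nu\in\mathbb R^T$ with cost $\frac12\|\nu\|^2$. The gradient errors in phase $k$ are $\eta$ times the successive basis vectors of this space.

There are no other gradient errors, and $z_0=0$. Gradient steps on each block follow the recursions of Sections 4.1 and 4.2.

**The payoffs.** Draw a uniformly random orthonormal frame $v_1,\dots,v_N$. For each block, independently draw $(u_k,b^{k,i},\xi_k)$ as in Section 4.1. Call all of these the *secrets*.

Let the vector $b$ have entry $1$ on $z^G$, entries $b^{k,i}$ on the modes, entries $\xi_k$ on the mask outputs $\nu$, and zeros elsewhere. Call the secrets *regular* if $\|b\|\le M_0$ and the $u_k$ satisfy the hypothesis of Lemma 4.4. Since $\mathbb E\|b\|^2$ is polynomial in $d\kappa$, we can fix $M_0=(d\kappa)^{O(1)}$ so that regularity has probability at least $9/10$.

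For regular secrets, raise the dummy entry of $b$ until $\|b\|=M_0$. Draw $U$ uniformly among the orthogonal matrices with $Ub=M_0e_1$. Use the coordinates $y=Uz$, rotating the errors as well, and set
$$f_1(x,y)=M_0\langle e_1,y\rangle-Q(x),\qquad f_2(x,y)=-\mathcal L(x,U^\top y).$$
The payoff $f_1$ is the same for all secrets. Assumption 2.1 holds by construction and Lemma 4.3(a). At the best response $z^*=0$ and every $\nu$ vanishes, so
$$g=G+\sum_k\langle u_k,a^k\rangle-Q=F .$$
The follower's dimension, $\|r(0)\|$, and the Lipschitz and smoothness constants of $f_1$ and $r$ are all $(d\kappa)^{O(1)}$.

The rotation reduces what the leader sees to inner products.

**Lemma 4.5.** For every uncoupled leader there is a randomized rule that chooses $x_t$ from the Gram matrix of $(b,z_0,\dots,z_t)$ alone, such that for all regular secrets its moves have the same law as the leader's moves under random $U$.

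*Proof.* Fix the secrets and the leader's seed. The history through stage $t$ determines $z_{t+1}$. By induction, given that history, $U$ is uniform subject to $Ub=M_0e_1$ and $Uz_j=y_j$ for $j\le t$.

Split $z_{t+1}$ into a linear combination of $b,z_0,\dots,z_t$ and an orthogonal remainder. Then $y_{t+1}$ is the same combination of $M_0e_1,y_0,\dots,y_t$, plus a uniformly oriented orthogonal vector with the remainder's length. The coefficients and the length can be read from the Gram matrix. The rule samples $y_{t+1}$ in this way and passes it to the leader. ∎

**Theorem 4.6.** Assume (4). For every uncoupled leader there is an instance satisfying Assumptions 2.1 and 2.2, with $C^\infty$ payoffs and follower dimension $(d\kappa)^{O(1)}$, on which the following holds. With probability at least $4/5$, none of the leader's first
$$\frac c{\varepsilon^2}\Big(d\sqrt\kappa+\kappa\sqrt d+\frac{d\kappa}{\ln(d\kappa/\eta)}\Big)$$
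strategies is $\varepsilon$-stationary.

*Proof.* **Scaling.** Replace $x$ by $C_Fx/(4\varepsilon)$ in both payoffs, and multiply $f_1$ by $16\varepsilon^2/C_F$. By Lemma 4.4(a), the choice of $N$, and (4), the rescaled game satisfies Assumption 2.2. Its $\varepsilon$-stationary points correspond to the points with $\|\nabla F\|\le\frac14$. We continue in the original units. By Lemma 4.4(b), it suffices to show that $s_N\le1$ at each of the first $NT$ moves.

**A truncated run.** Call a move in phase $k$ *premature* if $q_k>\frac18$, or if $s_i>1$ for some $i\ge k$. Define a *truncated follower* that, in phase $k$, evaluates $\mathcal L$ with $v_i$ and $u_i$ replaced by zero for all $i\ge k$. The vector $b$ is left unchanged.

At a move that is not premature, truncation changes none of $G$, $a^j$ or $\gamma^j$. Indeed $\Psi(s_i)=\psi(s_i)=\psi(s_i-1)=0$ for $i\ge k$. Hence $\pi_j=0$ for $j>k$, and also $\psi(8q_k)=0$.

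Run the rule of Lemma 4.5 against the truncated follower, without conditioning on regularity. Always report $\|b\|^2$ as $M_0^2$, and let the rule play zero if its input is not a valid Gram matrix. The other reported entries do not involve the dummy entry of $b$, because $z^*$ stays at zero. For regular secrets, this run and the true run make the same moves up to and including the first premature one.

**Premature moves are unlikely.** In the truncated run, fix $k$. Condition on the rule's seed, on $v_1,\dots,v_{k-1}$, and on the Gaussian vectors of blocks $1,\dots,k-1$. These determine the first $k-1$ phases, during which blocks $k,\dots,N$ stay at zero.

During phase $k$, the blocks after $k$ still stay at zero. The whole state $z_t$ is a function of the conditioned variables and the moves so far. The only additional information in the Gram matrix is therefore block $k$'s contribution to $\langle b,z_t\rangle$. This is exactly the observation in the probing experiment. Apply Proposition 4.2 with $e=\bar w/(2R_w)$. Since $8R_w\sqrt\theta=\frac18$, each move in the phase has $q_k>\frac18$ with probability at most $2e^{-\theta^2n}$.

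The moves in phase $k$ do not depend on $v_k,\dots,v_N$. Conditionally, each of these vectors is uniform on the unit sphere of a subspace of dimension at least $d/4$. Since $\|\bar p\|=O(\sqrt N)$, the spherical tail bound gives $\Pr[s_i>1]\le e^{-cd/N}$ for each $i\ge k$.

By a union bound and (4), a premature move occurs with probability at most
$$NT\big(2e^{-\theta^2n}+Ne^{-cd/N}\big)\le\tfrac1{10}.$$
Conditioned on regularity, this probability is at most $1/9$, and the same bound holds for the true run. By Lemma 4.5 and averaging, it holds for the leader on some fixed regular secrets and some fixed $U$. Every move that is not premature has $s_N\le1$. Finally, $NT$ is at least the stated bound, because we chose the largest of the three phase lengths. ∎

The term $\kappa\sqrt d$ is caused entirely by the follower's nonlinearity.

**Corollary 4.7.** Assume (4) and $\eta=0$. If $f_2$ is restricted to be quadratic in $y$, then $\Omega(d\sqrt\kappa/\varepsilon^2)$ stages are necessary and $O(\ell d\sqrt\kappa/\varepsilon^2)$ suffice.

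*Proof.* The lower bound is the proof above with the quadratic variant. For the upper bound, run Algorithm 1 without step 1, taking $\Gamma=\sqrt\kappa$ and $\delta=1/\Lambda$. The leader travels at most $\varepsilon$ per round. Over $9/\varepsilon^2$ rounds, (2) keeps the follower within $M(1+9/\varepsilon)\le\Lambda$ of its current best response. By Lemma 3.1, the left side of (3) is at most $2\Lambda^{-2}\le\varepsilon/(16M\sqrt d)$. The rest of the proof of Theorem 3.2 applies, with rounds of $O(\ell d\sqrt\kappa)$ stages. ∎

## 5 Discussion

Theorems 3.2 and 4.6 establish (1) whenever (4) holds and $\eta\le\Lambda^{-40}$. Their bounds differ by a factor $O(\ell)$ when $\eta=0$, and by $O(\ell^2)$ in general.

These results show how far the commitments of Hi-C can be improved. For an exact smooth follower, the best possible gain over waiting is about $\sqrt{\min\{d,\kappa\}}$. Commitments alone achieve this gain, so overlapping experiments and steering the follower save at most a further logarithm in the worst case.

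The gain is also fragile. Algorithm 1 uses exponentially small perturbations, and Theorem 4.6 shows that any method with a speed-up $\Gamma$ needs follower errors exponentially small in $\Gamma$. With inverse-polynomial errors, spending about $\kappa$ stages on each probe, as in [9], is optimal up to logarithms.

*Future work.* The lower bound needs high dimension and a polynomially large $M$, and it does not settle the case of fixed $d$. The upper bound uses exact values of $f_1$, whereas Hi-C tolerates noisy ones. If the follower's Hessian is merely continuous, the lower bound still applies, but we do not know whether any leader improves on waiting.

## 6 Related Work

*Uncoupled hierarchical learning.* Fiez et al. [6] analyze coupled dynamics for differential Stackelberg equilibria, and Loftin et al. [9] remove the coupling through commitments. Zrnic et al. [16] study a slowly updating derivative-free leader with a convex objective. Maheshwari et al. [10] give a finite-time guarantee for a broader class of followers. For a linearly convergent follower it amounts to $\tilde O(\kappa d^2/\varepsilon^4)$ follower steps. Ananthakrishnan et al. [1] prove upper and lower bounds for local Stackelberg strategies against mean-based learners in finite games.

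*Extrapolation.* Combining iterates with Chebyshev weights goes back to Golub and Varga [7]. Scieur et al. [14] analyze extrapolation for nonlinear iterations and its sensitivity to errors. Lemma 3.1 is an estimate of that kind. Predicting a long-run response from a transient has also been used in performative prediction [8] and extremum seeking [11]. What Section 3 adds is the schedule that shares one long commitment among all $d$ probes.

*Lower bounds.* Rotated chains with radial compression are due to Carmon et al. [3]. Xia and Yuan [15] prove the $\Omega(d/\varepsilon^2)$ bound for exact function values, using a gated workspace and a phase-by-phase simulation. Sections 4.3 and 4.4 have the same architecture. Their bound transfers to our setting through a follower that reports a function value, and Theorem 4.6 exceeds it by a factor of order $\sqrt\kappa+\kappa/\sqrt d$.

Rotational invariance and polynomial approximation are also used in matrix–vector lower bounds [5]. Arguments that a polynomial bounded on the disc cannot be too small on an interval appear in Borwein et al. [2]. The ingredients specific to our problem are the determinant reduction in Lemma 4.1 and the clock in Lemma 4.3.

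*Bi-level optimization.* Chen, Ji and Zhang [4] prove an $\Omega(\kappa^{5/2}/\varepsilon^2)$ bound for algorithms that query derivatives of both payoffs at points of their choice. They normalize the smoothness of the payoffs, so the smoothness of $g$ may grow with $\kappa$. We normalize $g$ itself, which isolates the cost of learning from a follower's behavior. The two bounds are not comparable.

## 7 Conclusion

We have determined, in high dimension and up to logarithmic factors, how many stages an uncoupled leader needs against a smooth gradient follower. With exact gradients the answer is $\varepsilon^{-2}(d\sqrt\kappa+\kappa\sqrt d)$, attained by one long commitment followed by many short ones in each round. With inverse-polynomial gradient errors the answer is $\varepsilon^{-2}d\kappa$, and the leader can do essentially no better than wait.
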